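\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}
\title{\bf The Attainable Limit Laws of Fused Estimators in High Dimensional Censored Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fused estimator selects covariates on one half of the data, refits on the other half, and averages over many splits. For censored quantile regression, Fei, Zheng, Hong and Li stated that under sure screening this estimator converges to a mean zero Gaussian process, and that a delta method formula estimates its variance consistently. We show that both statements are false and determine what can replace them. For any finite set of quantile levels, with no censoring below the starting quantile and with selectors that see only their own half, we find the closure of the set of joint limit laws of the estimator and its estimated covariance matrix. The only restriction is that the limit of the estimator has mean zero. In location models, after standardization by the oracle covariance, the only restriction is that it dominates the standard normal law in convex order. Every such law can be approached with two strongly correlated null covariates and a deterministic selection rule built for the purpose. In particular, coverage can be arbitrarily close to zero. We trace the failure of the variance formula to a selection term that enters with the wrong sign. We also give a nearly orthogonal design and a simple selection rule for which the Bonferroni test has familywise error tending to one.
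\end{abstract}

\section{Introduction}

Genetic studies of cancer survival often ask whether a variant acts differently on patients with short and long survival times. Censored quantile regression (CQR) is suited to this question, but the variants usually outnumber the patients, and nearby variants are correlated. Fei, Zheng, Hong and Li (2021), hereafter FZHL, proposed Fused-HDCQR for this setting. It selects variables on a random half of the sample, fits the estimator of Peng and Huang (2008) on the other half, and averages over the splits. In a lung cancer cohort, it declared 83 variants significant after Bonferroni correction.

Much of the appeal of the method lies in how little it asks of the selector. The selected set only has to be small and to contain the true model. Under this sure screening condition, Theorem 3 of FZHL asserts a mean zero Gaussian limit. Their Section 4 asserts consistency of a variance estimator adapted from Efron (2014) and Wager and Athey (2018). Fei and Li (2021) make similar statements for generalized linear models.

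Other theory for repeated splitting is either conservative or assumes some stability. Meinshausen, Meier and B\"uhlmann (2009) combine $p$-values under arbitrary dependence. Wang, He and Xu (2020) obtain normality under a condition that stabilizes the averaged influence function, and Fava (2025) assumes that the trained model converges. Without stability, particular non-normal limits are known. B\"uhlmann and Yu (2002) computed them for bagged threshold rules, Kim and Ramdas (2024) for cross U-statistics (see also Guo and Shah, 2025), and He and Yan (2026) for heterogeneity tests cross-fitted over a fixed number of folds. These results describe the limit for given learners. To our knowledge, the set of all limits that a condition such as sure screening permits has not been determined.

We determine its closure for Fused-HDCQR, under the conditions in Section \ref{sec:cond}. Our work has four parts. First, we derive the joint limit of the estimator and its variance estimator in a family of designs. Second, we characterize the attainable joint laws at any finite set of quantile levels. Of the conclusion ``mean zero Gaussian,'' exactly ``mean zero'' survives, and the estimated covariance is unrestricted. Third, we show that the variance formula misses the quadratic part of the limit, so that it fails even when the estimator is nearly normal. Finally, we show that arbitrarily weak correlation is enough for some selectors to break the Bonferroni test.

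The characterization uses Strassen's (1965) martingale coupling and two devices from the calculus of variations. One prescribes the distribution of a gradient by packing small pyramids (Kinderlehrer and Pedregal, 1991; Cellina, 1993). The other prescribes a derivative outside a small set, in the spirit of Alberti (1991).

Section \ref{sec:model} describes the method, and Section \ref{sec:theory} states the main results. Section \ref{sec:var} studies the variance estimator, Section \ref{sec:ex} gives an example in closed form, and Section \ref{sec:mult} treats multiple testing. All proofs are in the Appendix.

\section{Model and Method}\label{sec:model}

\subsection{High dimensional censored quantile regression}

The survival time $T$ and the censoring time $C$ are independent given $Z\in\R^p$, whose first coordinate is one. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=1\{T\le C\}$. The conditional $\tau$-quantile of $\log T$ is $Z^\rT\beta^*(\tau)$.

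Take a grid $\nu=\tau_0<\dots<\tau_m=\tau_U$ in $(0,1)$. Put $H(u)=-\log(1-u)$ and $\omega_l=H(\tau_{l+1})-H(\tau_l)$. For an index set $S$, the Peng--Huang fit $\widetilde\beta_S(\tau_k)$ minimizes
\begin{equation}\label{eq:ph}
\sum_i\Big[\Delta_i(Z_{iS}^\rT\beta-\log X_i)_+-Z_{iS}^\rT\beta\Big(\nu+\sum_{l<k}\omega_l1\{\log X_i\ge Z_{iS}^\rT\widetilde\beta_S(\tau_l)\}\Big)\Big]
\end{equation}
for $k=0,\dots,m$ in turn. It is extended as a right-continuous step function. The term $\nu$ accounts for the levels below the grid, as in equation (2) of He, Pan, Tan and Zhou (2022). Any minimizer may be used, and the fit is set to zero if none exists.

\subsection{Fused-HDCQR estimator}

Let $n$ be even. Fix a coordinate $j\ne1$ and $r$ distinct levels in $[\nu,\tau_U]$. Write $\beta_j^*\in\R^r$ for the true coefficients at these levels. For $b=1,\dots,B$, independently split the sample into random halves $D_1^b$ and $D_2^b$. Select a set $\widehat S^b$ from $D_1^b$, and fit the model $\widehat S^b\cup\{j\}$ on $D_2^b$. Let $\widetilde\beta_j^b\in\R^r$ hold the fitted coefficients of $Z_j$. The fused estimator and its estimated covariance are
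\begin{equation}\label{eq:fused}
\widehat\beta_j=\frac1B\sum_b\widetilde\beta_j^b,\qquad
\widehat V_j=\frac{4(n-1)}n\sum_{i=1}^n s_is_i^\rT-\frac n{B^2}\sum_b(\widetilde\beta_j^b-\widehat\beta_j)(\widetilde\beta_j^b-\widehat\beta_j)^\rT,
\end{equation}
where $s_i=B^{-1}\sum_b1\{i\in D_2^b\}(\widetilde\beta_j^b-\widehat\beta_j)$. The first term of $\widehat V_j$ is the covariance estimator of FZHL. The diagonal of $\widehat V_j$ is their bias-corrected variance estimator, from which they form Wald intervals and $p$-values.

\section{Theoretical Studies}\label{sec:theory}

\subsection{Notation and regularity conditions}\label{sec:cond}

Norms are Euclidean or Frobenius, and $c,C$ denote positive constants when no confusion with the censoring time is possible. The standard normal density and distribution function are $\phi$ and $\Phi$. For integrable random vectors, $G\cx F$ means that $E\chi(G)\le E\chi(F)$ for every convex $\chi$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

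Let $S^*$ consist of the intercept and the coordinates that are active somewhere in $[\nu,\tau_U]$. Let $f(t|Z)$ be the conditional density of $\log X$, and let $g(t|Z)$ be its subdensity on $\{\Delta=1\}$. We assume the following throughout.

\begin{enumerate}[label=(A\arabic*)]
\item $\log C>Z^\rT\beta^*(\nu)$ almost surely, and $T$ has a continuous conditional law.
\item $\|Z\|_\infty\le1$ and $E|\log X|<\infty$.
\item Uniformly in $Z$ and $\tau\in[\nu,\tau_U]$, the values of $f$ and $g$ at $Z^\rT\beta^*(\tau)$ lie in $[c,C]$. They change by at most $C|t|$ when the argument moves by $|t|\le c$.
\item $\log p=o(n^{1/2})$, and $|S^*|,|\widehat S^b|\le K_1n^{c_1}$ with $0\le c_1<1/3$. Moreover, $\pr(S^*\not\subseteq\widehat S^b)\le K_2(p\vee n)^{-1-c_2}$ with $c_2>0$.
\item The coordinates of $\beta^*(\tau)$ and the function $\pr\{\log X>Z^\rT\beta^*(\tau)\}$ are uniformly Lipschitz on $[\nu,\tau_U]$.
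\item For unit vectors $v$ with at most $K_1n^{c_1}+1$ nonzero entries, $E(v^\rT Z)^2\ge c$ and $E|v^\rT Z|^3\le C$.
\item The grid is equally spaced, with spacing of order $1/n$.
\item The selector sees only $D_1^b$. Also $cn\le B\le n^C$ and $B\,\pr(S^*\not\subseteq\widehat S^b)\to0$.
\end{enumerate}

Conditions (A1)--(A7) are those of FZHL, slightly strengthened: (A1) allows no censoring below the $\nu$-quantile, and (A6) covers the appended coordinate. Our examples therefore satisfy their conditions. Condition (A8) includes their recommended choice $B\asymp n$, for which its last part follows from (A4). It excludes tuning on the full sample. The rules in our examples need no such tuning.

A \emph{location model} has $\log T=Z^\rT\beta+e$ and $\log C=Z^\rT\beta+e'$. Here $e,e',Z$ are independent, and the law of $(e,e')$ does not depend on $n$. Let $\Omega_n$ be the covariance matrix of the influence function of the oracle estimator of $\beta_j^*$, which fits $S^*\cup\{j\}$ on the whole sample. Lemma \ref{lem:loc} gives $\Omega_n$ explicitly and shows that it is well conditioned. In location models we write
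\[
F_n=\sqrt n\,\Omega_n^{-1/2}(\widehat\beta_j-\beta_j^*),\qquad V_n=n\,\Omega_n^{-1/2}\widehat V_j\,\Omega_n^{-1/2}.
\]

\subsection{Theoretical properties of Fused-HDCQR}

All our examples are location models of one type, which we call \emph{proxy designs}. Take $\beta=0$, $e\sim N(0,1)$, and $e'-\Phi^{-1}(\nu)\sim\mathrm{Gamma}(2,1)$. Let $\zeta_0$ and the entries of $\zeta\in\R^d$ be independent random signs. Fix linearly independent vectors $v_1,\dots,v_M\in\R^d$. The \emph{target} is $Z_j=\zeta_0$, and the \emph{proxies} are
\[
\zeta_0-v_l^\rT\zeta/\|v_l\|^2,\qquad l=1,\dots,M,
\]
multiplied by a common positive constant so that (A2) holds. If $\|v_l\|=K$, proxy $l$ has correlation $K/\sqrt{1+K^2}$ with the target. The remaining covariates are independent signs or independent copies of this block. Their number is restricted only by (A4), so $p$ may far exceed $n$.

The selector keeps the intercept, at most one proxy of the target, and at most $n^{1/6}$ of the remaining covariates. Since $S^*=\{1\}$, sure screening holds with probability one. The densities $f,g$ are positive and Lipschitz. The Gram matrix is block diagonal with fixed nonsingular blocks, and Khintchine's inequality bounds the third moments. Thus (A1)--(A7) hold with $c_1=1/6$.

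Let $\vartheta_i\in\R^r$ be the oracle influence function of observation $i$ divided by $\zeta_{0i}$; it depends only on $(e_i,e_i')$. Define the $(d+1)\times r$ matrices
\[
\xi_i=\binom{\zeta_{0i}}{\zeta_i}\vartheta_i^\rT\Omega_n^{-1/2},\qquad
W_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad Y_b=\frac2{\sqrt n}\sum_{i\in D_1^b}\xi_i .
\]
The entries of $\xi_i$ are bounded, centered and orthonormal.

A rule is \emph{polyhedral} if its choice of proxy is a fixed function of the signs of finitely many statistics of $D_1^b$, each w.o.p.\ within $n^{-1/10}$ of a fixed nonconstant affine function of $Y_b$. By Lemmas \ref{lem:lin} and \ref{lem:loc}, standardized slopes from fits to the target and its proxies on $D_1^b$ are such statistics. We describe the rule by the piecewise constant function $a(y)\in\R^{d+1}$. It equals $(1,v_l)$ where $Y_b=y$ leads to proxy $l$, and $(1,0)$ where it leads to none.

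Let $W,U$ be independent $(d+1)\times r$ matrices of independent standard normal variables. Set $t_w(h)=(w-h)^\rT a(w+h)\in\R^r$ and
\begin{equation}\label{eq:limit}
F_a(w)=E\,t_w(U),\qquad D_a(w)=-E\{\mathrm{vec}(U)\,t_w(U)^\rT\},\qquad V_a=D_a^\rT D_a .
\end{equation}

\begin{theorem}[Joint limit]\label{thm:limit}
In a proxy design with a polyhedral rule, for all large $n$,
\[
\pr\big\{\|F_n-F_a(W_n)\|+\|V_n-V_a(W_n)\|>n^{-1/250}\big\}\le n^{-1/250}.
\]
In particular, $(F_n,V_n)$ converges in distribution to $(F_a(W),V_a(W))$.
\end{theorem}

We now ask which limits can occur. Consider a class of models and selectors, and the limits in distribution that they produce as $n\to\infty$, allowing subsequences. Call the law of $(F,V)$ \emph{attainable} if some sequence $(F^{(k)},V^{(k)})$ of these limits converges to it in distribution, with the $F^{(k)}$ uniformly integrable. This is a closure in which the first component converges in the Wasserstein distance $\mathcal W_1$. The constants in the conditions are fixed as $n\to\infty$, but may depend on $k$.

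\begin{theorem}[Attainable laws]\label{thm:main}
Let $F$ be an integrable random vector in $\R^r$. Let $V$ be a random positive semidefinite $r\times r$ matrix, with any dependence on $F$.
\begin{enumerate}[label=(\alph*)]
\item The law of $(F,V)$ is attainable by $(F_n,V_n)$ in location models if and only if
\[
N(0,I_r)\cx F .
\]
In that case it is attainable with two proxies and polyhedral rules that select only the intercept and one proxy.
\item The law of $(F,V)$ is attainable by $(\sqrt n(\widehat\beta_j-\beta_j^*),n\widehat V_j)$ under (A1)--(A8) if and only if $EF=0$.
\end{enumerate}
\end{theorem}

Thus the conditions place no restriction on skewness, multimodality or dependence across quantile levels. They also impose no relation between the estimator and its estimated covariance.

\begin{remark}
In the construction for part (a), $\|a\|$ is constant. Since $W+U$ and $W-U$ are independent, each single split has the Gaussian limit $t_W(U)\sim N(0,2\|a\|^2I_r)$. It is the averaging that destroys normality.
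\end{remark}

\begin{remark}
The global null is only a convenience. One may give $\beta$ finitely many nonzero entries among the independent signs and include those covariates in every fit. By Lemma \ref{lem:loc}, the limits do not change.
\end{remark}

\section{The Variance Estimator from the Functional Delta Method}\label{sec:var}

Apply Theorem \ref{thm:main}(a) with $F\sim N(0,I_r)$ and $V=\delta I_r$ for a small $\delta>0$. Since $\Omega_n$ converges to a fixed positive definite matrix in proxy designs, the portmanteau theorem gives the following.

\begin{corollary}\label{cor:cover}
For all $\alpha,\epsilon\in(0,1)$, there are a design with two proxies and a polyhedral rule with this property. For all large $n$, with probability at least $1-\epsilon$, the nominal $1-\alpha$ intervals miss the truth at all $r$ levels.
\end{corollary}

The cause can be read from \eqref{eq:limit}. Put $\bar a(w)=E\,a(w+U)$, and let $\partial_{lk}$ denote differentiation in $w_{lk}$. Gaussian integration by parts gives
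\begin{equation}\label{eq:ibp}
(F_a)_k=\sum_{l=0}^d(w_{lk}\bar a_l-\partial_{lk}\bar a_l),\qquad
(D_a)_{(l,k'),k}=2\bar a_l1\{k=k'\}-\partial_{lk'}(F_a)_k .
\end{equation}
For the second identity, note that the derivatives of $(t_w(h))_k$ in $w_{lk'}$ and in $h_{lk'}$ differ by $2a_l(w+h)1\{k=k'\}$. This proves it for smooth $a$, and mollification gives the general case.

For $r=1$, write $\nabla F_a=\bar a+\Lambda$. The term $\bar a$ is the influence of the data through the refit, and $\Lambda$ is their influence through the selection. Then \eqref{eq:ibp} says that
\[
D_a=\bar a-\Lambda .
\]
The selection term has the wrong sign. Formula \eqref{eq:fused} measures the effect of adding an observation to $D_2^b$, but doing so also removes it from $D_1^b$. The two contributions can cancel exactly.

This happens for a plain screening rule. Suppose that $r=1$ and all $\|v_l\|$ are equal. The \emph{marginal rule} regresses the outcome on each proxy separately, with an intercept, using $D_1^b$. It keeps the proxy with the smallest coefficient, that is, the one that looks most harmful. It is polyhedral, and it picks the $l$ that maximizes $(0,v_l)^\rT y$.

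\begin{theorem}[Normality does not rescue the intervals]\label{thm:blind}
Let $r=1$ and $\rho\in(0,1)$. The law with $F\sim N(0,1/(1-\rho^2))$ and $V=1$ is attainable with the marginal rule, in designs where every proxy has correlation $\rho$ with the target. Hence the asymptotic coverage can be arbitrarily close to $2\Phi\{\Phi^{-1}(1-\alpha/2)\sqrt{1-\rho^2}\}-1$.
\end{theorem}

Here the estimator pays the full variance inflation of adjusting for a proxy, while the formula reports the oracle variance. At $\rho=0.8$, a nominal $95\%$ interval covers about $76\%$ of the time. These designs use many proxies, some of them highly correlated with each other.

\section{An Example in Closed Form}\label{sec:ex}

Take $r=1$, $v_1=(K,0)$, $v_2=(0,K)$ with any $K>0$, and the marginal rule. Use the coordinates $w_0$, $s=(w_1+w_2)/\sqrt2$ and $x=(w_1-w_2)/\sqrt2$. Then $\bar a=(1,K/\sqrt2,K\{2\Phi(x)-1\}/\sqrt2)$. By Theorem \ref{thm:limit} and \eqref{eq:ibp}, $(F_n,V_n)$ converges in distribution to
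\begin{align*}
F&=\sqrt{1+K^2/2}\;N+\frac K{\sqrt2}\big[N'\{2\Phi(N')-1\}-2\phi(N')\big],\\
V&=1+\frac{K^2}2+\frac{K^2}2\big\{2\Phi(N')-1-4N'\phi(N')\big\}^2,
\end{align*}
where $N,N'$ are independent standard normal variables.

The second summand of $F$ is nonconstant and bounded below. By Cram\'er's decomposition theorem, $F$ is not normal, which contradicts Theorem 3 of FZHL. Since $V$ is nondegenerate, $\widehat V_j$ is not ratio consistent for any deterministic sequence. This contradicts the claim in their Section 4, with or without the bias correction, which is negligible when $B/n\to\infty$. Using $\int\phi^3=1/(2\pi\sqrt3)$, one also finds
\[
EF^2=1+K^2\Big(\frac23+\frac1{\pi\sqrt3}\Big)\approx1+0.85K^2,\qquad
EV=1+K^2\Big(\frac23-\frac2{3\pi\sqrt3}\Big)\approx1+0.54K^2 .
\]

\section{Application to Multiple Testing}\label{sec:mult}

When $K$ is small, the errors in Section \ref{sec:ex} are small. One might therefore hope that weak correlation makes the method safe. For multiple testing, it does not.

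Take $r=1$ and $J=\lceil n^{3\gamma}\rceil$ independent blocks, where $\gamma=1/1000$. Each block has a target $\zeta_0$ and one proxy $(K\zeta_0-\zeta_1)/(1+K)$. Add independent signs to reach dimension $p$. In each block, estimate the target's coefficient on $D_1^b$ twice, with and without its proxy. Select the proxy if the two estimates have a positive sum.

\begin{theorem}[Failure of the Bonferroni test]\label{thm:bonf}
Fix $K>0$, and let $2J+1\le p\le\exp(n^\gamma)$. In this design all slopes are zero. Nevertheless, with probability tending to one, some target has a positive variance estimate and a $p$-value below $\exp(-cn^{2\gamma})$. The familywise error of the Bonferroni test at any fixed level therefore tends to one.
\end{theorem}

The constants in (A1)--(A8) are fixed here. By taking $K$ small, all eigenvalues of $E(ZZ^\rT)$ can be made as close to one as desired. The proof finds a point at which $D_a$ vanishes and $F_a$ does not. Among many blocks, the score vector of one falls near that point. The exponent $\gamma$ has not been optimized.

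\section{Conclusions}

Sure screening centers the fused estimator. In location models it also prevents the estimator from beating the oracle under any convex loss. Theorem \ref{thm:main} shows that, up to approximation, it implies nothing more about finite dimensional limits. Gaussian inference needs a further condition on how the false positives change the influence function. For example, in a location model with independent covariates they do not change it, and the proof of Theorem \ref{thm:main} then gives $F_n\to N(0,I_r)$ in distribution.

Our results concern what the assumptions guarantee. We have not analyzed the penalized selector that FZHL use in practice, and we draw no conclusion about the particular variants they report. We also leave open the attainable laws, and the exact worst-case coverage, when the constants in (A6) are prescribed in advance.

\appendix
\section{Appendix: Proofs}

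\subsection{Linearization}

Averaging over splits requires a Bahadur representation with a very small failure probability. The argument below is of the standard type; compare Peng and Huang (2008) and He, Pan, Tan and Zhou (2022).

Fix $S\supseteq S^*$ with $s=|S|\le K_1n^{c_1}+1$, and abbreviate $Z_S$ to $Z$. Put $\mathcal E_k=\log X-Z^\rT\beta_S^*(\tau_k)$ and
\[
m_k=\Delta1\{\mathcal E_k\le0\}-\nu-\sum_{l<k}\omega_l1\{\mathcal E_l\ge0\}.
\]
Let $\mathbf G_k=E(ZZ^\rT g)$ and $\mathbf F_k=E(ZZ^\rT f)$, with the densities evaluated at the true $\tau_k$-quantile. Their eigenvalues lie in $[c,C]$. Define $\psi_k=\psi_{S,k}$ recursively by
\begin{equation}\label{eq:rec}
\mathbf G_k\psi_k=-Zm_k-\sum_{l<k}\omega_l\mathbf F_l\psi_l .
\end{equation}

\begin{lemma}\label{lem:lin}
Uniformly in $S$, $k$ and unit vectors $v$, we have $\|E\psi_k\|\le C/n$ and $E|v^\rT\psi_k|^3\le C$. For a fit on $n/2$ independent observations with empirical measure $\mathbb P$, w.o.p.
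\[
\sqrt n\max_k\|\widetilde\beta_S(\tau_k)-\beta_S^*(\tau_k)-\mathbb P\psi_k\|\le n^{-(1-3c_1)/4+o(1)} .
\]
The bounds on the error and on the failure probability do not depend on $S$.
\end{lemma}

\begin{proof}
If the sum in $m_k$ is replaced by its integral, the result has conditional mean zero, by (A1) and the martingale property. The integrand is monotone in the quantile level, so this replacement changes $m_k$ by $O(1/n)$. Also $|m_k|\le C$ and $\sum_l\omega_l\le C$. The discrete Gronwall inequality applied to \eqref{eq:rec} gives the two moment bounds, as well as $\|\psi_k\|\le C\sqrt s$.

Set
\[
\ell=s\log^2n,\qquad \varrho=(\ell/n)^{1/2}\log n,\qquad \kappa=(\varrho\ell/n)^{1/2}+\varrho^2+\sqrt s\,\ell/n .
\]
Then $\kappa=o(\varrho)$, $\sqrt s\varrho\to0$, and $\sqrt n\kappa\le n^{-(1-3c_1)/4+o(1)}$. We claim that w.o.p., for all $k$ and all $\|\delta\|\le\varrho$,
\begin{equation}\label{eq:osc}
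\begin{split}
\|\mathbb P Z\Delta(1\{\mathcal E_k\le Z^\rT\delta\}-1\{\mathcal E_k\le0\})-\mathbf G_k\delta\|&\le C\kappa,\\
\|\mathbb P Z(1\{\mathcal E_k\ge Z^\rT\delta\}-1\{\mathcal E_k\ge0\})+\mathbf F_k\delta\|&\le C\kappa .
\end{split}
\end{equation}
Fix $k,\delta$ and project on a unit vector $v$. By (A3) and (A6), the expectation is $O(\varrho^2)$. Each summand is bounded by $\sqrt s$ and has variance at most $CE\{(v^\rT Z)^2|Z^\rT\delta|\}\le C\varrho$. Bernstein's inequality gives the bound $C\kappa$ except with probability $2e^{-\ell}$.

Take a union over $k$, a $1/2$-net of vectors $v$, and an $n^{-2}$-net of vectors $\delta$. There are $\exp\{O(s\log n)\}$ cases. Moving away from a net point $\delta$ affects only the observations with $|\mathcal E_k-Z^\rT\delta|\le\sqrt s\,n^{-2}$. Their number is binomial with mean $o(1)$, so it exceeds $\ell$ with probability at most $e^{-\ell}$. This proves \eqref{eq:osc}. Bernstein's inequality and the net of vectors $v$ also give $\max_k\|\mathbb P\psi_k\|\le C(\ell/n)^{1/2}=o(\varrho)$ w.o.p.

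Let $x_k=\widetilde\beta_S(\tau_k)-\beta_S^*(\tau_k)-\mathbb P\psi_k$. Suppose that the fits before step $k$ are within $\varrho$ of the truth and that $\max_{l<k}\|x_l\|=O(\kappa)$. By \eqref{eq:rec} and \eqref{eq:osc}, the averaged objective \eqref{eq:ph} has at $\beta_S^*(\tau_k)+\delta$ a subgradient
\[
\mathbf G_k(\delta-\mathbb P\psi_k)+\sum_{l<k}\omega_l\mathbf F_lx_l+O(\kappa),\qquad\|\delta\|\le\varrho .
\]
This vector points strictly outward on the sphere about $\mathbb P\psi_k$ of radius $C(\kappa+\sum_{l<k}\omega_l\|x_l\|)$. By convexity, minimizers exist and all lie inside that sphere. Induction gives $\|x_k\|\le C\kappa\exp(C\sum_{l<k}\omega_l)$, which is $O(\kappa)=o(\varrho)$ uniformly in $k$. This closes the induction.
\end{proof}

Let $R_S$ be the linear combination of the covariates in $S\cup\{j\}$ that satisfies $E(R_SZ_l)=1\{l=j\}$ for all $l\in S\cup\{j\}$. It has mean zero because $S$ contains the intercept.

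\begin{lemma}\label{lem:loc}
In a location model, the $j$th coordinates of $\psi_{S\cup\{j\},k}$ at the $r$ levels form the vector $R_S\vartheta$. Here $\vartheta$ is a bounded function of $(e,e')$ that does not depend on $S$, and $E\vartheta\vartheta^\rT$ converges to a positive definite matrix $\Omega$. Thus $\Omega_n=E(R_{S^*}^2)E\vartheta\vartheta^\rT$. In a proxy design, $R_S=\zeta_0+v_l^\rT\zeta$ if proxy $l$ is selected, and $R_S=\zeta_0$ if none is.
\end{lemma}

\begin{proof}
Let $q$ be the quantile function of $e$. Let $f_\tau,g_\tau$ be the density and subdensity of $\min(e,e')$ at $q(\tau)$. With $\Sigma=E(ZZ^\rT)$, we have $\mathbf G_k=g_{\tau_k}\Sigma$ and $\mathbf F_k=f_{\tau_k}\Sigma$. Hence $\psi_k=\Sigma^{-1}Z\vartheta_k$, where the scalars $\vartheta_k$ solve the Riemann discretization of
\[
g_\tau\vartheta(\tau)=-m(\tau)-\int_\nu^\tau f_u\vartheta(u)\,dH(u).
\]
Here $m(\tau)$ is the martingale obtained from $m_k$ by using the integral.

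Put $y_\tau=\pr\{\min(e,e')\ge q(\tau)\}$. Then $g\,dq=y\,dH$ and $dy=-f\,dq$. Integration by parts shows that the solution is
\[
\vartheta(\tau)=-\frac{y_\tau}{g_\tau}\Big\{\frac{m(\nu)}{1-\nu}+\int_\nu^\tau\frac{dm(u)}{y_u}\Big\}.
\]
Its paths have uniformly bounded variation, so Gronwall's inequality gives $\vartheta_k=\vartheta(\tau_k)+O(1/n)$. The process in braces has orthogonal increments. Its variance $\nu/(1-\nu)+\int_\nu^\tau dH/y$ is continuous, positive and strictly increasing. This proves convergence and positive definiteness. The formulas for $R_S$ follow by checking its defining equations.
\end{proof}

The set $\widehat S^b$ is independent of $D_2^b$, and $B$ is polynomial in $n$. Lemma \ref{lem:lin} therefore applies simultaneously to all splits on which screening succeeds.

\subsection{Proof of Theorem \ref{thm:limit}}

Let $\sigma_{bi}=1$ for $i\in D_1^b$ and $\sigma_{bi}=-1$ otherwise. Put $U_b=n^{-1/2}\sum_i\sigma_{bi}\xi_i$. Then $Y_b=W_n+U_b$, and the corresponding sum over $D_2^b$ is $W_n-U_b$. W.o.p., $\|W_n\|$ and all $\|U_b\|$ are at most $\log n$.

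By polarization, it suffices to treat $\theta^\rT F_n$ and $\theta^\rT V_n\theta$ for a fixed $\theta\in\R^r$. Put $T_b=\sqrt n\,\theta^\rT\Omega_n^{-1/2}\widetilde\beta_j^b$, with average $\bar T$. By \eqref{eq:fused}, $\theta^\rT F_n=\bar T$ and $\theta^\rT V_n\theta=Q(T-\bar T)$, where
\[
Q(x)=\Big(1-\frac1n\Big)\Big\|\frac1B\sum_b\sigma_bx_b\Big\|^2-\frac n{B^2}\sum_bx_b^2 .
\]

\emph{Step 1: continuity of $Q$.} A balanced sign vector can be generated by pairing the coordinates at random and giving each pair opposite random signs. Hence $E\exp(u^\rT\sigma_b)\le\exp(\|u\|^2)$ and $E(u^\rT\sigma_b)^2\le2\|u\|^2$. A union bound over $1/4$-nets of two unit spheres shows that w.o.p.\ the matrix $(\sigma_{bi})$ has operator norm at most $C\sqrt{n+B}\le C\sqrt B$. With $\|x\|_B^2=B^{-1}\sum_bx_b^2$, it follows that
\begin{equation}\label{eq:Q}
|Q(x)-Q(x')|\le C\|x-x'\|_B(\|x\|_B+\|x'\|_B).
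\end{equation}

\emph{Step 2: smoothing.} Let $a^\eta$ be a mollification of $a$ at radius $\eta=n^{-1/50}$. Let $t(h)$ be $\theta^\rT(W_n-h)^\rT a^\eta(W_n+h)$, multiplied by a smooth cutoff that equals one for $\|h\|\le\log n$ and zero for $\|h\|\ge2\log n$. Then $|t|\le C\log n$, and its derivatives up to order four are $O(n^{1/12})$.

By Lemmas \ref{lem:lin} and \ref{lem:loc}, w.o.p.\ every $|T_b|$ is $O(\log n)$, and $|T_b-t(U_b)|\le Cn^{-1/10}$ unless $Y_b$ is within $2\eta$ of a hyperplane of the rule. By the Berry--Esseen theorem, the latter event has probability $O(\eta)$. Markov's inequality for the fraction of such splits gives
\[
\|(T_b-t(U_b))_b\|_B\le C\eta^{1/4}\log n
\]
except with probability $O(\eta^{1/2})$. By \eqref{eq:Q}, replacing $T_b$ by $t(U_b)$ costs $O(\eta^{1/4}\log^2n)$.

\emph{Step 3: Monte Carlo error.} Let $E_*$ denote expectation given the data. Put $x_b=t(U_b)-E_*t(U_1)$ and $\mathbf c=E_*\{\sigma_1t(U_1)\}$, so that $\|\mathbf c\|\le C\log n$. We have
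\[
Q(x)=\frac{1-1/n}{B^2}\sum_{b\ne b'}\sigma_b^\rT\sigma_{b'}x_bx_{b'}-\frac1{B^2}\sum_bx_b^2 .
\]
Its conditional mean is $\|\mathbf c\|^2+O(n^{-1}\log^2n)$. Since $E(\sigma_1^\rT\sigma_2)^2\le2n$, the variance formula for U-statistics bounds its conditional variance by $C(1/B+n/B^2)\log^4n$. The average of the $x_b$ has conditional variance $O(B^{-1}\log^2n)$. By Chebyshev's inequality and \eqref{eq:Q}, our two statistics may be replaced by $E_*t(U_1)$ and $\|\mathbf c\|^2$. The error and the failure probability are both $O(n^{-1/4})$.

\emph{Step 4: Gaussian approximation.} Treat matrices as vectors, and let $\Xi$ have rows $(\xi_i-\bar\xi)^\rT/\sqrt n$. Then $U_1=\Xi^\rT\sigma_1$ and $\Xi^\rT\mathbf1=0$. W.o.p., $\Xi^\rT\Xi=I+O(n^{-1/2}\log n)$.

Generate $\sigma_1$ from a vector $\sigma'$ of independent signs, by flipping $|\mathbf1^\rT\sigma'|/2$ randomly chosen majority signs. Then $E\|\sigma_1-\sigma'\|^2\le2\sqrt n$. By exchangeability, the second moment matrix of $\sigma_1-\sigma'$ is a multiple of the identity on $\mathbf1^\perp$. Thus
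\[
E\{u^\rT(\sigma_1-\sigma')\}^2\le2\sqrt n/(n-1)\qquad\text{for every unit }u\perp\mathbf1 .
\]
Put $U'=\Xi^\rT\sigma'$, so that $E_*\|U_1-U'\|^2=O(n^{-1/2})$. By Cauchy--Schwarz, uniformly over such $u$,
\[
E_*t(U_1)=E_*t(U')+O(n^{-1/6}),\qquad u^\rT\mathbf c=E_*\{u^\rT\sigma'\,t(U')\}+O(n^{-1/6}).
\]
A Taylor expansion in $\sigma_i'$ gives $E_*\{\sigma_i't(U')\}=\{\Xi E_*\nabla t(U')\}_i+O(n^{-11/12})$. Both $\mathbf c$ and the columns of $\Xi$ are orthogonal to $\mathbf1$. Therefore
\[
\|\mathbf c-\Xi E_*\nabla t(U')\|=O(n^{-1/6}).
\]
Lindeberg's replacement argument changes $E_*t(U')$ and $E_*\nabla t(U')$ into $E_*t(U)$ and $E_*\nabla t(U)=E_*\{Ut(U)\}$, with error $O(n^{-5/12}\log n)$. Removing the mollifier and the cutoff costs $O(\eta^{1/2}\log n)$. This leaves $\theta^\rT F_a(W_n)$ and $-D_a(W_n)\theta$.

The total error is $O(n^{-1/200}\log^2n)$, and the total failure probability is $O(n^{-1/100})$. Finally, $F_a,V_a$ are continuous and $W_n\to W$ in distribution. \qed

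\subsection{Proof of Theorem \ref{thm:main}: necessity}

Replace $\widehat S^b$ by $S^*$ whenever screening fails. By (A8), this affects an event of vanishing probability. By Lemma \ref{lem:lin} and (A5),
\[
\sqrt n(\widehat\beta_j-\beta_j^*)=B^{-1}\sum_bL_b+o_p(1).
\]
Here $L_b$ is $2/\sqrt n$ times the sum over $D_2^b$ of the centered influence functions of the selected model. Conditioning on $D_1^b$ gives $EL_b=0$ and $E\|L_b\|^2\le C$. The average is thus centered and bounded in $L^2$, so every limit is centered. This property passes to attainable laws, which proves necessity in (b).

In a location model, put
\[
\psi^\circ=\Omega_n^{-1/2}R_{S^*}\vartheta,\qquad \psi'_S=\Omega_n^{-1/2}(R_S-R_{S^*})\vartheta .
\]
The difference $R_S-R_{S^*}$ is orthogonal to all covariates in $S^*\cup\{j\}$, and hence to $R_{S^*}$. So $E\psi'_S=0$ and $E(\psi'_S\psi^{\circ\rT})=0$. Let
\[
G_n=\frac1{\sqrt n}\sum_{i=1}^n\psi_i^\circ,\qquad L_b'=\frac2{\sqrt n}\sum_{i\in D_2^b}\psi'_{\widehat S^b,i} .
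\]
Given the data, the $\psi^\circ$ parts of the splits are independent with mean $G_n$. Since $B\to\infty$, we get $F_n=G_n+B^{-1}\sum_bL_b'+o_p(1)$. Also $G_n\to N(0,I_r)$ in distribution.

Let $\chi$ be convex, with bounded derivatives of orders one to three. Then
\[
E\chi\Big(G_n+B^{-1}\sum_bL_b'\Big)\ge E\chi(G_n)+E\{\nabla\chi(G_n)^\rT L_1'\}.
\]
Condition on the first split, on $D_1^1$ and on $\widehat S^1$. For each $i\in D_2^1$, expand $\nabla\chi(G_n)$ in $\psi_i^\circ/\sqrt n$. The terms of order zero and one contribute nothing, by the two identities above. The remainder contributes $O(1/n)$, by the third moment bounds. Hence $E\{\nabla\chi(G_n)^\rT L_1'\}=O(n^{-1/2})$.

Every limit $F$ therefore satisfies $E\chi(F)\ge E\chi(G)$ for $G\sim N(0,I_r)$, and so does every attainable law. Mollification extends this to convex Lipschitz $\chi$, and monotone approximation extends it to all convex $\chi$. \qed

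\subsection{Proof of Theorem \ref{thm:main}: sufficiency}

Definition \eqref{eq:limit} makes sense whenever $E\|a(\sqrt2W)\|^2<\infty$, and $F_a,D_a$ are linear in $a$. The matrices $W+U$ and $W-U$ are independent. Jensen's and Bessel's inequalities therefore give
\begin{equation}\label{eq:cont}
\max\{E\|F_a(W)\|^2,\;E\|D_a(W)\|^2\}\le E\|t_W(U)\|^2=2r\,E\|a(\sqrt2W)\|^2 .
\end{equation}
Below, $(x,y)$ has the standard normal law on $\R^r\times\R^r$. For a smooth scalar function $u(x,y)$, define
\begin{equation}\label{eq:pot}
\begin{gathered}
F^u=x+yu-\nabla_yu,\qquad V^u=(D_0^u)^\rT D_0^u+(D_1^u)^\rT D_1^u,\\
D_0^u=I+\nabla^2_{xy}u-(\nabla_xu)y^\rT,\qquad D_1^u=uI+\nabla^2_{yy}u-(\nabla_yu)y^\rT .
\end{gathered}
\end{equation}
We first realize each such pair by selection rules. We then set $F^u$ through the gradient of $u$, and $V^u$ through its Hessian.

\emph{Step 1: the law of $(F^u,V^u)$ is attainable for every $u\in C_c^\infty$.} The Hermite partial sums of $u$ converge in Gaussian $L^2$, together with their first two derivatives. Along them, $F^u$ converges in $L^1$ and $V^u$ in probability. So it suffices to treat a polynomial $u$.

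Gaussian convolution is invertible on polynomials. Thus $u$ is the convolution of some polynomial $\pi$ with the standard normal density. Take $d=2$, identify $x,y$ with rows $0,1$ of $w$, and put $a=(1,\pi,0)$. Then $\bar a=(1,u,0)$, and \eqref{eq:ibp} gives $(F_a,V_a)=(F^u,V^u)$. By \eqref{eq:cont}, we may replace $a$ by $(1,\pi_K,\eta)$. Here $\pi_K$ is $\pi$ truncated to $[-K,K]$, $K$ is large, and $\eta>0$ is small.

Take the two proxies given by $v_1=(K,\eta)$ and $v_2=(-K,\eta)$. Divide a large box in $\R^{2r}$ into small cubes. Cut each cube by a hyperplane, and assign the values $K$ and $-K$ to the two pieces so that the Lebesgue average equals that of $\pi_K$. Assign $K$ outside the box. As the box grows and the cubes shrink, these functions converge to $\pi_K$ weak-$*$ in $L^\infty$.

For fixed $w$, both $F_a(w)$ and $D_a(w)$ are integrals of $a$ against integrable kernels. They therefore converge pointwise. They are bounded by $C(1+\|w\|)$, so they also converge in $L^2$. Each approximating function describes a polyhedral rule that picks one proxy. Indeed, the target and the two proxies span $(\zeta_0,\zeta_1,\zeta_2)$, so their joint fit on $D_1^b$ approximates every entry of $Y_b$. Theorem \ref{thm:limit} completes this step.

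\emph{Step 2: prescribing a gradient.} We claim the following. For every centered integrable law $\mu$ on $\R^r$ and every $\epsilon>0$, some $P\in C_c^\infty(\R^r)$ has $\sup|P|\le\epsilon$, with the law of $-\nabla P(y)$ within $\epsilon$ of $\mu$ in $\mathcal W_1$.

Call a centered law \emph{simplicial} if it has $r+1$ affinely independent atoms $z_0,\dots,z_r$, all of positive mass. Finite mixtures of simplicial laws are dense among centered laws. To see this, first approximate $\mu$ by a centered law with finite support. The centered laws on that support form a polytope, whose extreme points have affinely independent atoms. If one has fewer than $r+1$ atoms, add atoms of small mass and recenter.

For a simplicial law, the origin is interior to the convex hull of the atoms. Hence the pyramid
\[
y\longmapsto\Big(s-\max_lz_l^\rT(y-y_0)\Big)_+
\]
has height $s$ and is supported on a simplex of diameter $O(s)$. On this simplex, its negative gradient takes the values $z_l$ and has Lebesgue integral zero. By affine independence, the relative volumes on which it takes these values are exactly the masses of the law.

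Partition $\R^r$ into slabs whose Gaussian probabilities are the mixture weights. By Vitali's covering theorem, finitely many disjoint small copies of the corresponding simplex fill each slab up to an arbitrarily small probability. We may take them inside a fixed ball, and so small that the Gaussian density is nearly constant on each. Add the pyramids and mollify. This proves the claim.

\emph{Step 3: prescribing $F$.} Strassen's theorem states that if $N(0,I_r)\cx F$, then $F$ can be coupled with $G\sim N(0,I_r)$ so that $E(F|G)=G$. Choose finitely many disjoint cubes $Q_i$ of diameter at most $\epsilon$ such that $E[\|F-G\|1\{G\notin\bigcup_iQ_i\}]\le\epsilon$. The law $\mu_i$ of $F-G$ given $G\in Q_i$ is centered. Let $P_i$ be the function that Step 2 provides for $\mu_i$.

Write $F=G+(F-G)$, and resample the first summand independently within its cube. This moves $F$ by at most $\epsilon$. It follows that the law of
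\[
x-\sum_i1\{x\in Q_i\}\nabla P_i(y)
\]
is within $3\epsilon$ of that of $F$. Put $u_1=\sum_i\chi_i(x)P_i(y)$, where $0\le\chi_i\le1_{Q_i}$ is smooth and close to $1_{Q_i}$ in $L^1$. Since $|u_1|\le\epsilon$, \eqref{eq:pot} shows that $F^{u_1}$ is within $C\epsilon$ of $F$ in $\mathcal W_1$, with $C$ depending only on $r$.

\emph{Step 4: prescribing $V$.} There is a simple function $A(x,y)$, with symmetric matrix values, such that the law of $(F^{u_1},A^2)$ is weakly close to that of $(F,V)$. To construct it, couple $F^{u_1}$ with $(F,V)$ using Step 3, and discretize $F^{u_1}$ and $V^{1/2}$. Then divide each event $\{F^{u_1}\in\text{cell}\}$ according to the conditional law of the discretized $V^{1/2}$. This is possible because Gaussian measure has no atoms.

Let $\mathbf M(x,y)$ be the symmetric $2r\times2r$ matrix with $xx$ block zero, $xy$ block $-D_0^{u_1}$, and $yy$ block $A-D_1^{u_1}$. Approximate it in probability by a field that is constant on finitely many dyadic cubes and zero elsewhere. Subdivide these into cubes of side $s$, with centers $z_i$ and values $\mathbf M_i$. For $z=(x,y)$, set
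\[
u_2(z)=\frac12\sum_i\chi\Big(\frac{z-z_i}s\Big)(z-z_i)^\rT\mathbf M_i(z-z_i).
\]
Here $\chi$ is smooth, is supported inside the unit cube centered at zero, and equals one on a concentric cube of nearly full volume.

The Hessian of $u_2$ equals $\mathbf M_i$ on most of cube $i$, so it is close to $\mathbf M$ in probability. With $\chi$ fixed, $u_2$ and $\nabla u_2$ are uniformly $O(s)$. Take $u=u_1+u_2$ with $s$ small. By \eqref{eq:pot}, $F^u$ is close to $F^{u_1}$ in $L^1$, while $(D_0^u,D_1^u)$ is close to $(0,A)$ in probability. Hence $V^u$ is close to $A^2$. Letting all tolerances tend to zero and using Step 1 proves (a).

\emph{Step 5: part (b).} Suppose that $EF=0$, and let $G\sim N(0,I_r)$ be independent of $(F,V)$. All proxy designs share the same matrix $\Omega=\lim\Omega_n$. For $s>0$, Jensen's inequality shows that part (a) applies to
\[
\big(G+s^{-1}\Omega^{-1/2}F,\;s^{-2}\Omega^{-1/2}V\Omega^{-1/2}\big).
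\]
Multiply all log times by $s$, and rescale the rules accordingly. This multiplies every fit by $s$ and preserves (A1)--(A8). So $(F+s\Omega^{1/2}G,V)$ is attainable by the unstandardized pair. Now let $s\to0$. \qed

\subsection{Proof of Theorem \ref{thm:blind}}

Put $K=\rho/\sqrt{1-\rho^2}$. Let $u_1,\dots,u_M$ be distinct points forming a $\delta$-net of the unit sphere in $\R^{d_0}$. With $\mathbf e_l$ the standard basis of $\R^M$, put
\[
v_l=K\big(\sqrt{1-\eta^2}\,u_l,\;\eta\mathbf e_l\big)\in\R^{d_0+M}.
\]
These vectors are linearly independent and have length $K$.

Write $y=(y_0,y',y'')$ with $y'\in\R^{d_0}$. As $\eta\to0$, the function $a$ of the marginal rule converges almost everywhere to $(1,Ku_l,0)$, where $u_l$ is the net point nearest to $y'/\|y'\|$. This is within $K\delta$ of $(1,Ky'/\|y'\|,0)$. For $y'\sim N(0,2I)$,
\[
E\Big\|\frac{y'}{\|y'\|}-\frac{y'}{\sqrt{2d_0}}\Big\|^2\le E\Big(1-\frac{\|y'\|^2}{2d_0}\Big)^2=\frac2{d_0}.
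\]
The bound \eqref{eq:cont} does not depend on $d$. For large $d_0$ and small $\delta,\eta$, we may therefore replace $a$ by $a'=(1,Ky'/\sqrt{2d_0},0)$. Since $\bar a'=a'$, \eqref{eq:ibp} gives
\[
F_{a'}(w)=w_0+K\frac{\|w'\|^2-d_0}{\sqrt{2d_0}},\qquad D_{a'}(w)=(1,0,0).
\]
Thus $V_{a'}=1$. As $d_0\to\infty$, $F_{a'}(W)$ converges to $N(0,1+K^2)$ with constant second moment, and $1+K^2=1/(1-\rho^2)$. Theorem \ref{thm:limit} and the portmanteau theorem finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:bonf}}

For each target, this is a proxy design with $d=M=1$ and $v_1=K$. The two estimates used by the rule have linear parts $y_0$ and $y_0+Ky_1$. Put $\lambda=\sqrt{1+K^2/4}$ and $\theta=(\theta_0,\theta_1)=(1,K/2)/\lambda$. Then $a(y)=(1,K1\{\theta^\rT y>0\})$. With $s=\theta^\rT w$, \eqref{eq:ibp} gives
\[
F_a(w)=w_0+Kw_1\Phi(s)-K\theta_1\phi(s),\qquad
D_a(w)=(1,K\Phi(s))-K\phi(s)(w_1+\theta_1s)\theta .
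\]
On the line $s=0$, these reduce to
\[
F_a=-K\theta_1\phi(0)\ne0,\qquad D_a=\{\lambda-K\phi(0)w_1\}\theta .
\]
Choose a point of this line at which $\|D_a\|=n^{-\gamma}$. These points stay bounded as $n\to\infty$, and both functions are smooth. So on a square $\mathcal Q_n$ of side $cn^{-\gamma}$ about the point,
\[
|F_a|\ge c,\qquad \tfrac14n^{-2\gamma}\le V_a\le4n^{-2\gamma}.
\]

Condition on all $(e_i,e_i')$. The $2J$ coordinates of the vectors $W_n$ of the different blocks are then independent weighted sums of signs. Their weights are $O(n^{-1/2})$, and their common variance tends to one in probability. By the Berry--Esseen theorem, each block has $W_n\in\mathcal Q_n$ with conditional probability at least $cn^{-2\gamma}$, on an event of probability tending to one. Since $Jn^{-2\gamma}\to\infty$, some block does so with probability tending to one.

By symmetry, the bound of Theorem \ref{thm:limit} is the same for all blocks. Its error and failure probability are $n^{-4\gamma}$, and $Jn^{-4\gamma}\to0$. So with probability tending to one it holds for all blocks at once. The block just found then has $|F_n|\ge c/2$ and $0<V_n\le5n^{-2\gamma}$. Its Wald statistic is at least a constant times $n^\gamma$ in absolute value, which gives the bound on its $p$-value. Finally, $p\exp(-cn^{2\gamma})\to0$. \qed

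\begin{thebibliography}{99}\small
\bibitem{a} Alberti, G. (1991). A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100, 110--118.
\bibitem{b} B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30, 927--961.
\bibitem{c} Cellina, A. (1993). On minima of a functional of the gradient: sufficient conditions. \emph{Nonlinear Anal.} 20, 343--347.
\bibitem{d} Efron, B. (2014). Estimation and accuracy after model selection. \emph{J. Amer. Statist. Assoc.} 109, 991--1007.
\bibitem{e} Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.
\bibitem{f} Fei, Z. and Li, Y. (2021). Estimation and inference for high dimensional generalized linear models: a splitting and smoothing approach. \emph{J. Mach. Learn. Res.} 22.
\bibitem{g} Fei, Z., Zheng, Q., Hong, H. G. and Li, Y. (2021). Inference for high dimensional censored quantile regression. arXiv:2107.10959.
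\bibitem{h} Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. \emph{J. R. Stat. Soc. B} 87, 256--286.
\bibitem{i} He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.
\bibitem{j} He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. \emph{Ann. Statist.} 50, 2899--2924.
\bibitem{k} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\bibitem{l} Kinderlehrer, D. and Pedregal, P. (1991). Characterizations of Young measures generated by gradients. \emph{Arch. Ration. Mech. Anal.} 115, 329--365.
\bibitem{m} Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). $p$-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104, 1671--1681.
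\bibitem{n} Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. \emph{J. Amer. Statist. Assoc.} 103, 637--649.
\bibitem{o} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\bibitem{p} Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.
\bibitem{q} Wang, J., He, X. and Xu, G. (2020). Debiased inference on treatment effect in a high-dimensional model. \emph{J. Amer. Statist. Assoc.} 115, 442--454.
\end{thebibliography}

\end{document}
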